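# A Short Proof that Sherali-Adams Suffices for Layered Directed Steiner Tree

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short, self-contained proof of the theorem of Friggstad et al. that ℓ rounds of the Sherali-Adams hierarchy bring the integrality gap of a natural LP for Directed Steiner Tree down to $O(\ell\log k)$ in ℓ-layered graphs with $k$ terminals. Earlier proofs rely on randomized rounding for Group Steiner Tree. We replace that step by the choice of a maximal set, and obtain the explicit bound $\ell H_k$, where $H_k$ is the $k$-th harmonic number.

In an independent section, we show that the companion statement announced for $2\ell$ rounds of the Lovász-Schrijver LP hierarchy is false. With 5 layers, the gap of the same LP remains $\Omega(\sqrt k)$ after any constant number of these rounds.

## 1 Introduction

An instance of Directed Steiner Tree (DST) consists of a directed graph $G=(V,E)$, costs $c_e\ge 0$, a root $r$, and a set $X$ of $k$ terminals. A solution is a set of edges through which $r$ reaches all of $X$, and $OPT_G$ is the least cost of a solution. Nodes other than the root and the terminals are *Steiner nodes*.

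**Definition 1.** *An instance is ℓ-layered if its nodes are divided into layers $V_0=\{r\},V_1,\dots,V_\ell=X$ so that each edge leads from one layer to the next.*

Any instance can be made ℓ-layered at the price of a factor $\ell k^{1/\ell}$ [11, 1]. Even with 4 layers, however, the cut relaxation has gap $\Omega(\sqrt k)$, as Zosin and Khuller showed [12]. Rothvoss [9] obtained a gap of $O(\ell\log k)$ from $2\ell$ rounds of the Lasserre hierarchy. Friggstad, Könemann, Kun-Ko, Louis, Shadravan and Tulsiani [3] obtained it from ℓ rounds of Sherali-Adams. Recently, Pashkovich, Pozzi and Sanità [8] simplified their proof by passing through an LP with path variables; see also Laekhanukit [6].

The proofs in [3, 8] unfold $G$ into a tree, construct a fractional Group Steiner Tree solution on it, and invoke the rounding theorem of Garg, Konjevod and Ravi [4]. That theorem is where the integral solution comes from. Its proof samples a random subtree, controls the dependence among the paths leading to a group, and repeats the experiment. Rothvoss carries out these steps directly, using a second-moment estimate.

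### 1.1 Our Results and Techniques

We use the relaxation of [3] and write $\mathcal P$ for its feasible region.

$$
\begin{aligned}
\min\quad & \sum_{e\in E}c_ex_e &&&& \text{(P1)}\\
\text{s.t.}\quad & x(\delta^{in}(t))\ge 1 && t\in X && (1)\\
& x(\delta^{in}(v))\le 1 && v\in V-r && (2)\\
& x(\delta^{in}(v))\ge x_e && v \text{ a Steiner node},\ e\in\delta^{out}(v) && (3)\\
& 0\le x_e\le 1 && e\in E
\end{aligned}
$$

Our goal is the main theorem proved in [3] (Theorem 2 there), in the following explicit form.

**Theorem 1.** *Let $G$ be ℓ-layered with $k$ terminals, and let $y\in \mathrm{SA}_q(\mathcal P)$ with $q\ge \ell-1$. Then*

$$OPT_G\le \ell H_k\sum_{e\in E}c_e\,y_{\{e\}}.$$

*In particular, the integrality gap after ℓ rounds is $O(\ell\log k)$.*

The idea is to give each terminal a budget of $\rho$ for every layer still to be crossed. A set of terminals is *far* from a node if no nonempty subset can afford its connection from that node. When we cross an edge $e$, we can keep the set far by discarding at most $c_e/\rho$ terminals. Every terminal is discarded somewhere on every path leading to it. Averaging over paths shows that the LP pays at least $\rho$ for each member of a set that is far from the root. The greedy argument for Set Cover then finishes the proof.

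This argument needs no Group Steiner Tree instance, flow, conditioning or probabilistic estimate, and it invokes no outside theorem. It concerns the integrality gap only. We do not reprove the separate result of [3] on rounding in polynomial time with oracle access to $y$.

Several ingredients have precedents. The path inequalities in Lemma 1 come from [9, 3], and [8] already derives them without conditioning; we merge them into one statement. A cost-per-terminal threshold that grows with height is familiar from recursive greedy algorithms [11, 5, 2]. Closest in spirit to our charging step is the deterministic, dual-based argument of Zosin and Khuller [12] for instances whose Steiner nodes induce a tree of bounded depth. Our simplification lies in Lemma 2, which does the work of the rounding theorem in a few lines.

The paper [3] also announces a gap of $O(\ell\log k)$ for $\mathrm{LS}_{2\ell}(\mathcal P)$ (Theorem 3 there), deferring the proof. The following result, with $q=10$, refutes that statement.

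**Theorem 2.** *For all integers $q\ge0$ and $s\ge2$, there is a 5-layered instance with $k=s^2$ terminals on which $\mathrm{LS}_q(\mathcal P)$ has integrality gap at least $\sqrt k/(3q+6)$.*

These instances have very many Steiner nodes, and we claim no lower bound in terms of $|V|$.

Section 2 collects definitions. Section 3 contains the entire proof of Theorem 1. Section 4 is needed only for Theorem 2.

## 2 Preliminaries

### 2.1 The Sherali-Adams Hierarchy

A point $y\in\mathrm{SA}_q(\mathcal P)$ [10] has a coordinate $y_I$ for each set $I$ of at most $q+1$ edges, with $y_\emptyset=1$. For each constraint $\sum_e \alpha_ex_e\ge\beta$ of (P1) and all $I,J\subseteq E$ with $|I|+|J|\le q$, it satisfies

$$\sum_{J'\subseteq J}(-1)^{|J'|}\Big(\sum_e \alpha_e\,y_{I\cup J'\cup\{e\}}-\beta\, y_{I\cup J'}\Big)\ge0 .$$

We need only $J=\emptyset$. The constraints $x_e\ge0$ give $y\ge0$. For $|I|\le q$ and $v\ne r$, Constraint (2) gives

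$$\sum_{e\in\delta^{in}(v)}y_{I\cup\{e\}}\le y_I. \tag{4}$$

By Constraints (1) and (3), equality holds in (4) if $v$ is a terminal or if $I$ contains an edge leaving $v$.

### 2.2 The Lovász-Schrijver Hierarchy

This hierarchy [7] is used only in Section 4. Set $\mathrm{LS}_0(\mathcal P)=\mathcal P$. A point $x$ belongs to $\mathrm{LS}_q(\mathcal P)$ if there is a symmetric *protection matrix* $Y$, indexed by $\{0\}\cup E$, such that:

- $Y_0=(1,x)$ and $Y_{ee}=x_e$ for all $e$;
- each of the vectors $Y_e$ and $Y_0-Y_e$ has the form $\lambda\cdot(1,z)$ with $\lambda\ge0$ and $z\in\mathrm{LS}_{q-1}(\mathcal P)$.

The sets $\mathrm{LS}_q(\mathcal P)$ are convex.

### 2.3 Notation

We identify a path with its set of edges and call it *rooted* if it starts at $r$. For $v\in V_j$ and $i\le j$, let $Q_i(v)$ be the set of paths from layer $V_i$ to $v$. Thus $Q_j(v)=\{\emptyset\}$.

For $S\subseteq X$, let $\mathrm{opt}(v,S)$ be the least cost of an edge set through which $v$ reaches all of $S$, or $\infty$ if there is none. Taking unions of edge sets gives

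$$\mathrm{opt}(v,S\cup W)\le \mathrm{opt}(v,S)+\mathrm{opt}(v,W),\qquad \mathrm{opt}(u,S)\le c_{uv}+\mathrm{opt}(v,S)\quad(uv\in E). \tag{5}$$

## 3 Sherali-Adams Gap for ℓ-Layered Graphs

Fix $y$ as in Theorem 1 and write $c(y)=\sum_e c_ey_{\{e\}}$. The hierarchy enters through one inequality.

**Lemma 1.** *If $v\in V_j$, $0\le i\le j$ and $|I|+j-i\le\ell$, then $\sum_{R\in Q_i(v)}y_{I\cup R}\le y_I$. Equality holds if $v$ is a terminal.*

*Proof.* For $i=j$ the sum is $y_I$. Lowering $i$ by one replaces each term $y_{I\cup R}$ by $\sum_{e\in\delta^{in}(u)}y_{I\cup R\cup\{e\}}$, where $u$ is the first node of $R$ and $|I\cup R|\le\ell-1$. By (4), the sum does not increase. If $v$ is a terminal, the sum is unchanged, since either $u=v$ or $R$ contains an edge leaving $u$. ∎

### 3.1 Far Sets

Let $\rho>0$ be a parameter.

**Definition 2.** *A set $U\subseteq X$ is far from $v\in V_i$ if $\mathrm{opt}(v,S)>(\ell-i)\rho|S|$ for every nonempty $S\subseteq U$.*

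A set that is far from a terminal $t$ cannot contain $t$, because $\mathrm{opt}(t,\{t\})=0$.

**Lemma 2.** *Let $e=uv$ be an edge and let $U$ be far from $u$. There is a set $W\subseteq U$ such that $\rho|W|\le c_e$ and $U\setminus W$ is far from $v$.*

*Proof.* Say $v\in V_{\ell-h}$. Choose a maximal, possibly empty, set $W\subseteq U$ with $\mathrm{opt}(v,W)\le h\rho|W|$. Then $U\setminus W$ is far from $v$, since by (5) a violating subset could be added to $W$. As $U$ is far from $u$,

$$(h+1)\rho|W|\le \mathrm{opt}(u,W)\le c_e+h\rho|W|,$$

so $\rho|W|\le c_e$. ∎

### 3.2 Cost Analysis

**Lemma 3.** *If $U$ is far from $r$, then $\rho|U|\le c(y)$.*

*Proof.* Apply Lemma 2 edge by edge along all rooted paths. That is, put $U_\emptyset=U$. If $P$ extends the rooted path $P'$ by an edge $e$, let $W_P$ be the set that Lemma 2 gives for $e$ and $U_{P'}$, and put $U_P=U_{P'}\setminus W_P$. Each $U_P$ is then far from the last node of $P$.

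Fix $t\in U$. For every $R\in Q_0(t)$ we have $t\notin U_R$, so $t\in W_P$ for exactly one nonempty prefix $P$ of $R$. Lemma 1, first with $I=\emptyset$ and then with $I=P$ and $i=|P|$, gives

$$1=\sum_{R\in Q_0(t)}y_R=\sum_{P:\,t\in W_P}\ \sum_{R\in Q_0(t):\,R\supseteq P}y_R\le\sum_{P:\,t\in W_P}y_P .$$

Sum over $t\in U$ and group the nonempty rooted paths by their last edge:

$$\rho|U|\le\sum_P\rho|W_P|\,y_P\le\sum_{e=uv}c_e\sum_{R\in Q_0(u)}y_{R\cup\{e\}}\le\sum_e c_e\,y_{\{e\}}.$$

The last step is Lemma 1 with $I=\{e\}$. ∎

*Proof of Theorem 1.* Fix any $C>c(y)$. We show by induction on $|U|$ that $\mathrm{opt}(r,U)\le\ell CH_{|U|}$ for all $U\subseteq X$, where $H_0=0$.

For $U\neq\emptyset$, take $\rho=C/|U|$. By Lemma 3, $U$ is not far from $r$. Hence some nonempty $S\subseteq U$ has

$$\mathrm{opt}(r,S)\le \ell C\,\frac{|S|}{|U|}\le \ell C\,\big(H_{|U|}-H_{|U\setminus S|}\big).$$

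Adding the inductive bound for $U\setminus S$ proves the claim. Now take $U=X$ and let $C$ decrease to $c(y)$. ∎

## 4 Lovász-Schrijver Gap for 5-Layered Graphs

We turn to Theorem 2. We start from a version of the Zosin-Khuller instance [12] and make many copies of each Steiner node.

### 4.1 The Instance

Let $X=\{1,\dots,k\}$ with $k=s^2$. The base graph $G$ has:

- for each $(s-1)$-subset $A\subseteq X$, a node $A$ and an edge $rA$ of cost $s$;
- for each $s$-subset $B\subseteq X$, nodes $B,B'$, an edge $BB'$ of cost 1, and edges $AB$ of cost 0 for all $A\subset B$;
- for each such $B$ and each $t\in B$, a node $(B,t)$ and edges $B'\to(B,t)\to t$ of cost 0.

In an arborescence, a branch through $A$ that uses $j$ edges of the form $BB'$ costs $s+j$ and reaches at most $s-1+j$ terminals. Hence $OPT_G\ge k$.

Call an edge *final* if it enters a terminal, and *inner* otherwise. For the final edge $g$ leaving $(B,t)$, let $R_g$ be the path $\langle r,B-t,B,B',(B,t),t\rangle$. For fixed $t$, these paths are edge-disjoint. Define

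$$K_q=\{x\in\mathbb R^E_{>0}:\ x(\delta^{in}(t))=1\text{ for all }t\in X,\quad x_e>(q+1)x_g\text{ for all inner }e\text{ and final }g\}.$$

This set is open in the affine space given by its equations.

Form $G^N$ by replacing each Steiner node with $N$ copies. Each edge $e=uv$ is replaced by edges of cost $c_e$ from every copy of $u$ to every copy of $v$, so it has $N_e\in\{N,N^2\}$ copies. A solution in $G^N$ projects to one in $G$, and therefore $OPT_{G^N}\ge k$.

Let $\mathcal P_N$ be the polytope (P1) of $G^N$. For a vector $z$ on the edges of $G^N$, let $\pi(z)_e$ be its sum over the copies of $e$. The map $\pi$ preserves cost. We write $\chi(\cdot)$ for incidence vectors.

**Lemma 4.** *Every compact subset of $K_q$ lies in $\pi(\mathrm{LS}_q(\mathcal P_N))$ for some $N$.*

*Proof of Theorem 2, given Lemma 4.* Let $\varepsilon=1/\binom{k-1}{s-1}$. Assign $\varepsilon$ to the final edges and $(q+2)\varepsilon$ to the inner edges. This point lies in $K_q$, and its cost is

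$$(q+2)\Big(\frac{sk}{k-s+1}+\frac ks\Big)\le 3(q+2)s .$$

For some $N$, a point of $\mathrm{LS}_q(\mathcal P_N)$ has the same cost, while $OPT_{G^N}\ge s^2$. ∎

### 4.2 Feasibility

We need a standard closure property. A *substitution* is a map in which each output coordinate is 0, 1, or a fixed input coordinate.

**Lemma 5.** *If a substitution maps $\mathcal P_{N'}$ into $\mathcal P_N$, then it maps $\mathrm{LS}_q(\mathcal P_{N'})$ into $\mathrm{LS}_q(\mathcal P_N)$.*

*Proof.* Let $\Phi$ be its matrix, acting on vectors $(1,x)$. Given a protection matrix $Y$, put $Y'=\Phi Y\Phi^{\mathsf T}$. This matrix is symmetric, and both its row 0 and its diagonal equal $\Phi Y_0$. Each $Y'_a$ and each $Y'_0-Y'_a$ is the image under $\Phi$ of one of $0$, $Y_0$, $Y_e$ or $Y_0-Y_e$. The claim follows by induction on $q$. ∎

*Proof of Lemma 4.* The sets $\pi(\mathrm{LS}_q(\mathcal P_N))$ are convex, and by Lemma 5 they grow with $N$. A compact subset of $K_q$ is covered by finitely many polytopes contained in $K_q$. So it suffices to treat a single point $x\in K_q$.

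Let $\hat x$ give the value $x_e/N_e$ to every copy of $e$. We show that $\hat x\in\mathrm{LS}_q(\mathcal P_N)$ for large $N$, by induction on $q$.

For $q=0$, terminals have indegree 1, and Constraint (3) holds for final edges by the definition of $K_0$. The other constraints hold for large $N$: Steiner nodes have indegree $\Theta(1/N)$, and the inner edges leaving them have value $O(1/N^2)$.

Now let $q\ge1$. All constants below are independent of $N$.

**A random tree.** Grow a tree whose nodes are labelled by nodes of $G$, starting from one node labelled $r$. For each edge $e=vw$, every node labelled $v$ independently receives $\lfloor\mu_e\rfloor$ or $\lceil\mu_e\rceil$ children labelled $w$, with mean $\mu_e=x_e/x(\delta^{in}(v))$. For $v=r$, read the denominator as 1.

By induction on layers, the expected number of tree edges labelled $e$ is $x_e$. The tree has at most $b$ nodes for a constant $b$, and each node in layer 4 has at most one child.

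Map the tree into $G^N$ by sending its Steiner nodes to distinct, uniformly random copies of their labels. Let $F$ be the image of its edge set. Then $\Pr[\hat e\in F]=\hat x_{\hat e}$ for every edge $\hat e$ of $G^N$.

**The protection matrix.** Put $f^t=\sum_{g\in\delta^{in}(t)}x_g\,\chi(R_g)$. By edge-disjointness, every entry of $f^t$ is at most $\max_{g\text{ final}}x_g$. Choose $\Lambda$ so that $\Lambda x_a>b+q$ for all inner edges $a$. Define a symmetric matrix $M$, indexed by $E$, by

$$M_g=x_g\big(\chi(R_g)+x-f^t\big)\quad\text{for } t\in X,\ g\in\delta^{in}(t),\qquad M_{ea}=\Lambda x_ex_a\quad\text{for inner } e,a.$$

This is consistent with symmetry: for distinct final edges, $M_{gg'}$ is 0 if they enter the same terminal and $x_gx_{g'}$ otherwise. Moreover $\sum_{g\in\delta^{in}(t)}M_g=x$, so $M_e(\delta^{in}(t))=x_e$ for all $e$ and $t$.

Let row and column 0 of $Y$ be $(1,\hat x)$. If $\hat e$ and $\hat a$ share a Steiner node, which includes the case $\hat e=\hat a$, set $Y_{\hat e\hat a}=\Pr[\hat e,\hat a\in F]$. For each ordered pair $(e,a)$, give all remaining pairs of copies one common value, chosen so that the entries for all copies of $(e,a)$ sum to $M_{ea}$. Such remaining pairs exist when $N\ge2$. The matrix $Y$ is symmetric, has the required diagonal, and is invariant under permutations of the copies of each node.

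**The rows.** Fix a copy $\hat e$ of an edge $e$, and let $Z$ be the set of its Steiner endpoints. Consider either $Y_{\hat e}$ with the event $\mathcal E=\{\hat e\in F\}$, or $Y_0-Y_{\hat e}$ with the event $\mathcal E=\{\hat e\notin F\}$. Write this vector as $\Pr[\mathcal E]\cdot(1,z)$. We must show that $z\in\mathrm{LS}_{q-1}(\mathcal P_N)$.

On edges $\hat a$ touching $Z$ we have $z_{\hat a}=\Pr[\hat a\in F\mid\mathcal E]$. For the two events, respectively,

$$\pi(z)=\frac{M_e}{x_e}\qquad\text{and}\qquad \pi(z)=\frac{N_e\,x-M_e}{N_e-x_e}.$$

Both vectors sum to 1 on $\delta^{in}(t)$ for each terminal $t$.

We will find a random arborescence $T$ in $G^N$, rooted at $r$ and with at most $b$ nodes, such that $\Pr[\hat a\in T]=z_{\hat a}$ for all $\hat a$ touching $Z$. We will also find a point $x'$, lying in a compact subset of $K_{q-1}$ that does not depend on $N$, such that

$$\pi\big(z-\mathrm E[\chi(T)]\big)_a=\begin{cases}x'_a & \text{if } a\text{ is inner},\\ \Pr[t\notin T]\cdot x'_a & \text{if } a\in\delta^{in}(t),\ t\in X.\end{cases}\tag{6}$$

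Note that the left side always sums to $\Pr[t\notin T]$ over $\delta^{in}(t)$.

*Case 1: $\mathcal E=\{\hat e\notin F\}$.* Draw the tree and its mapping conditioned on $\mathcal E$. Keep the tree edges whose images touch $Z$, together with their paths from the root, and let $T$ be the image. At most one final edge is kept, so $T$ is an arborescence. It has an edge with probability $O(1/N)$, and $\pi(z)\to x$ as $N\to\infty$. Thus (6) determines $x'$, and $x'\to x\in K_{q-1}$. For large $N$, the point $x'$ lies in a fixed compact neighbourhood of $x$ in $K_{q-1}$.

*Case 2: $\mathcal E=\{\hat e\in F\}$ and $e$ is inner.* Define $T$ by the same rule. For inner $a$, the left side of (6) lies in $[\Lambda x_a-b,\Lambda x_a]$ and so exceeds $q$.

Let $g$ be a final edge entering $t$. If $e$ immediately precedes $g$, then $e\in R_g$, and $T$ contains a copy of $g$ with probability $x_g/x_e$. Otherwise $T$ contains no copy of $g$. Either way, the left side of (6) at $g$ is independent of $N$ and is at least $x_g(x_e-f^t_e)/x_e>0$. So (6) determines $x'$, whose final coordinates are constants in $(0,1]$. Hence $x'$ lies in a fixed compact subset of $K_{q-1}$.

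*Case 3: $\mathcal E=\{\hat e\in F\}$ and $e$ enters the terminal $t$.* Let $T$ be a uniformly random copy of $R_e$ ending in $\hat e$. Like $F$ given $\mathcal E$, it contains $\hat e$ and one uniformly random edge entering the tail of $\hat e$. The left side of (6) is $x-f^t$. Take $x'=x-f^t$ on inner edges and $x'=x$ on final edges. The bound on $f^t$ gives $x'\in K_{q-1}$.

**Assembling $z$.** By induction, $x'=\pi(z')$ for some $z'\in\mathrm{LS}_{q-1}(\mathcal P_{N'})$, where $N'$ is independent of $N$. Let $N>N'+b$.

For each outcome of $T$, place $z'$ on copies of the Steiner nodes that avoid $T$ and $Z$. Set its edges into the terminals of $T$ to 0. Give the edges of $T$ the value 1, and all remaining edges the value 0. This substitution maps $\mathcal P_{N'}$ into $\mathcal P_N$, so the result lies in $\mathrm{LS}_{q-1}(\mathcal P_N)$ by Lemma 5.

Average over $T$ and over all permutations of copies that fix $Z$. By Lemma 5 and convexity, the average also lies in $\mathrm{LS}_{q-1}(\mathcal P_N)$. It agrees with $z$ on the edges touching $Z$, and by (6) it has the same image under $\pi$. For each edge of $G$, both vectors are constant on the copies that avoid $Z$. Therefore the average equals $z$, and $Y$ is a protection matrix for $\hat x$. ∎
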